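# Anchored projection algorithms in arbitrary order: strong convergence for two inverse strongly monotone variational inequalities and a counterexample for three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a nonexpansive mapping and $N$ variational inequalities with inverse strongly monotone operators in a Hilbert space, and assume that they have a common solution. In the anchored algorithm of Wang and Xu we replace the single projection step by a sweep, that is, a finite product of projection steps in which every inequality occurs. We keep their conditions on the anchoring weights, while the step sizes may vary freely in a compact subinterval of the admissible range. For $N\le2$ the iterates converge in norm to the common solution nearest the anchor, whatever the lengths and orders of the sweeps. For $N=3$ this can fail, and for every $N$ we characterize the families of schedules that guarantee convergence. If all steps are pure projections, arbitrary sweeps are allowed for three sets but not for four. The construction also yields an unrestricted product of projections onto four closed convex cones that does not converge weakly.

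*2020 Mathematics Subject Classification.* Primary 47J20, 47J25; Secondary 47H05, 47H09.

*Key words and phrases.* Variational inequality, inverse strongly monotone operator, nonexpansive mapping, Halpern iteration, unrestricted product, projection.

## 1. Introduction

Let $K$ be a nonempty closed convex set in a real Hilbert space $\mathcal H$, and let $A$ be an operator defined on $K$. The associated variational inequality asks for a point $x^*$ such that

$$x^*\in K,\qquad \langle Ax^*,z-x^*\rangle\ge0\quad\text{for all }z\in K. \tag{1.1}$$

Its solution set is written $\Omega(A;K)$.

Throughout, $C\subseteq\mathcal H$ and $C_1,\dots,C_N\subseteq C$ are nonempty, closed and convex. The mapping $S:C\to C$ is nonexpansive, and $A_1,\dots,A_N:C\to\mathcal H$ are $\nu$-inverse strongly monotone. With $\Omega_i=\Omega(A_i;C_i)$, we look for a point of

$$F:=Fix(S)\cap\Omega_1\cap\dots\cap\Omega_N. \tag{1.2}$$

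For $N=1$ and $C_1=C$, a weakly convergent method is due to Takahashi and Toyoda [18], and a strongly convergent one to Iiduka and Takahashi [14]. Wang and Xu [19] studied the iteration

$$x_{n+1}=S[\alpha_nu+(1-\alpha_n)P_C(x_n-\lambda_nA_1x_n)]. \tag{1.3}$$

Their Theorem 3.2 gives $x_n\to P_Fu$ when $F\ne\emptyset$, the weights satisfy Assumption 2.3 below, $0<a\le\lambda_n\le b<2\nu$, and $\sum|\lambda_{n+1}-\lambda_n|<\infty$. For a related viscosity scheme, May [16] also allows $\lambda_{n+1}-\lambda_n=o(\alpha_n)$.

Anchored methods for several operators are known to converge when the mappings are applied cyclically [6], when they have summable variation [3], or when they form a strongly nonexpansive or strongly quasi-nonexpansive sequence with a suitable closedness property [2, 10]. The last approach covers products of boundedly many projection steps if $S$ is averaged.

Much less is known about products of unbounded length in unrestricted order, even without an anchor. Amemiya and Ando [1] proved that unrestricted products of projections onto finitely many subspaces converge weakly. Dye and Reich [11] proved the same for three closed convex sets with a common point. Norm convergence can fail for two convex sets [13] and for three subspaces [15]. Weak convergence for four or more convex sets is recorded as open by Borodin and Kopecká [7], and we know of no earlier answer.

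Our aim is to determine how far the theorem of Wang and Xu extends to such products. We study

$$x_{n+1}=S[\alpha_nu+(1-\alpha_n)W_nx_n], \tag{1.4}$$

where $W_n$ is a finite product of mappings $P_{C_i}(I-\lambda A_i)$ in which every index occurs. Each factor has its own $\lambda\in[a,b]$. Assuming $F\neq\emptyset$ and Assumption 2.3, we prove the following.

- We have $x_n\to P_Fu$ if each $W_n$ splits into a bounded number of consecutive pieces, each involving at most two indices. The pieces may be arbitrarily long, $S$ need not be averaged, and $W_{n+1}$ need not be related to $W_n$. For $N\le2$ there is no restriction on $W_n$.
- For families of schedules, as defined in Section 2, this bound is also necessary. In particular, arbitrary order can fail for $N=3$.
- If all $A_i=0$, arbitrary order is allowed for $N\le3$ and can fail for $N=4$.

The counterexample also answers the question on weak convergence in the negative.

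Several ingredients come from earlier work. Comparing weak limits along a product goes back to [1, 11], and the growth of their norms is used in [7]. Identifying a mean of the iterates as a fixed point is Baillon's argument [4]; means were applied to anchored iterations in [17]. Rotation by many small projections and separation of time scales are used in [13, 15]. What we add is a recurrence argument for the norms of weak limits, the three-coloured path of Lemma 4.1, and a way of traversing that path repeatedly.

Section 2 contains notation and auxiliary facts. Convergence is proved in Section 3 and sharpness in Section 4. Section 5 gives applications.

## 2. Preliminaries and notation

We write $\to$ for norm convergence, $\rightharpoonup$ for weak convergence, and $P_K$ for the metric projection onto $K$. An operator $A$ is $\nu$-inverse strongly monotone ($\nu$-ism) if

$$\langle Ax-Ay,x-y\rangle\ge\nu\|Ax-Ay\|^2.$$

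Fix $0<a\le b<2\nu$. We use the following terms.

(i) A *step of index $i$* is a mapping $P_{C_i}(I-\lambda A_i)$ with $\lambda\in[a,b]$.

(ii) A *sweep* is a finite product of steps in which all the indices $1,\dots,N$ occur.

(iii) A *schedule* is a finite list $\sigma=(i_1,\dots,i_r)$ containing all the indices. A sweep *follows* $\sigma$ if it has the form $U_r\cdots U_1$, where $U_s$ is a product of any number, possibly zero, of steps of index $i_s$.

(iv) $\kappa(\sigma)$ is the least number of consecutive pieces into which $\sigma$ can be cut so that each piece contains at most two different indices.

For a set $J$ of indices put $\Omega_J=\bigcap_{i\in J}\Omega_i$, with $\Omega_\emptyset=C$. Put $\Omega=\bigcap_{i=1}^N\Omega_i$.

**Lemma 2.1** (Demiclosedness [12]). *If $T:C\to\mathcal H$ is nonexpansive, $v_k\rightharpoonup w$ and $v_k-Tv_k\to0$, then $Tw=w$.*

**Lemma 2.2** (cf. [19, Lemma 3.1]). *A step $T$ of index $i$ is nonexpansive, and $Fix(T)=\Omega_i$. With $c_0=\frac12\min\{1,(2\nu-b)/b\}$,*

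$$\|Tx-z\|^2\le\|x-z\|^2-c_0\|x-Tx\|^2,\qquad x\in C,\ z\in\Omega_i .$$

*Proof.* For $x,z\in C$ and $v=A_ix-A_iz$ we have

$$\|x-z-\lambda v\|^2\le\|x-z\|^2-\lambda(2\nu-\lambda)\|v\|^2,$$

so $T$ is nonexpansive. The variational characterization of $P_{C_i}$ gives $Fix(T)=\Omega_i$. For $z\in\Omega_i$, firm nonexpansiveness of $P_{C_i}$ gives

$$\|Tx-z\|^2\le\|x-z\|^2-\lambda(2\nu-\lambda)\|v\|^2-\|x-Tx-\lambda v\|^2.$$

Now use $\|x-Tx\|^2\le2\lambda^2\|v\|^2+2\|x-Tx-\lambda v\|^2$. □

The conditions on the weights are those of [19].

**Assumption 2.3.** The sequence $(\alpha_n)\subset(0,1)$ satisfies $\alpha_n\to0$ and $\sum\alpha_n=\infty$. In addition, $\sum|\alpha_{n+1}-\alpha_n|<\infty$ or $|\alpha_{n+1}-\alpha_n|/\alpha_n\to0$.

**Lemma 2.4** ([20]). *Let $s_n,\delta_n\ge0$ and $\gamma_n\in[0,1]$ satisfy $s_{n+1}\le(1-\gamma_n)s_n+\gamma_nt_n+\delta_n$. If $\sum\gamma_n=\infty$, $\limsup t_n\le0$ and $\sum\delta_n<\infty$, then $s_n\to0$.*

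For a real sequence $(t_k)$ define

$$\mathcal M_n(t_k)=\sum_{k=0}^n\pi_{n,k}t_k,\qquad \pi_{n,k}=\alpha_k\prod_{j=k+1}^n(1-\alpha_j).$$

**Lemma 2.5.** *Let Assumption 2.3 hold. If $t_k\to t$, then $\mathcal M_n(t_k)\to t$. If $(t_k)$ is bounded, then $\mathcal M_n(t_{k+1}-t_k)\to0$.*

*Proof.* The first claim holds because $\sum_k\pi_{n,k}=1-\prod_{j\le n}(1-\alpha_j)\to1$ and $\pi_{n,k}\to0$ for each fixed $k$. For the second, put $s_n=\mathcal M_n(t_{k+1}-t_k)-\alpha_nt_{n+1}$. Then

$$s_{n+1}=(1-\alpha_{n+1})s_n+(\alpha_n-\alpha_{n+1}-\alpha_n\alpha_{n+1})t_{n+1},$$

and Lemma 2.4 gives $|s_n|\to0$. □

## 3. The algorithm and its convergence

We first examine products of steps that lose almost no norm. Suppose that $0\in\Omega$, and let $(U_k)$ be a sequence of finite, possibly empty, products of steps. We say that $(U_k)$ *carries $w$ to $w'$* if there are $v_k\in C$ with

$$v_k\rightharpoonup w,\qquad U_kv_k\rightharpoonup w',\qquad \|v_k\|-\|U_kv_k\|\to0 .$$

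If $U_k=U_k''U_k'$, then $\|U_kv_k\|\le\|U'_kv_k\|\le\|v_k\|$. Hence, along a subsequence, $(U_k')$ carries $w$ to some point $v$ and $(U_k'')$ carries $v$ to $w'$. Whenever we split a product, we pass to such a subsequence, chosen so that the index set of each factor is independent of $k$.

**Lemma 3.1.** *Let $0\in\Omega$, let $(U_k)$ carry $w$ to $w'$, and let $J$ be the set of indices occurring in $U_k$, the same for all $k$.*

(a) *$\langle w'-w,z\rangle\ge0$ for all $z\in\Omega_J$.*

(b) *If the $U_k$ have bounded length, then $w'=w\in\Omega_J$.*

(c) *If $w\in\Omega_J$, then*

$$\|w'\|>\|w\|\qquad\text{or}\qquad w'=w\in\Omega_J. \tag{3.1}$$

(d) *Alternative (3.1) also holds if, for some fixed $m$, each $U_k$ is a product of at most $m$ factors, each involving at most two indices.*

*Proof.* (a) Expand $\|U_kv_k-z\|^2\le\|v_k-z\|^2$ and let $k\to\infty$.

(b) By splitting, it suffices to treat $U_k=P_{C_i}(I-\lambda_kA_i)$, and we may assume $\lambda_k\to\lambda\in[a,b]$. Lemma 2.2 with $z=0$ gives $v_k-U_kv_k\to0$, so $w'=w$. Since $(A_iv_k)$ is bounded, also $v_k-P_{C_i}(I-\lambda A_i)v_k\to0$. Lemma 2.1 gives $w\in\Omega_i$.

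(c) Taking $z=w$ in (a) yields $\|w'\|^2\ge\|w\|^2+\|w'-w\|^2$.

(d) If (3.1) holds for both factors of a splitting, each with its own index set, then it holds for their product. So we may assume $|J|\le2$. The case $J=\emptyset$ is trivial. If $|J|=1$, apply (b) to the first step and then use (c).

If $|J|=2$, split $U_k=U''_kU'_k$ just before the last step of the initial run of equal indices. Then $U_k'$ involves at most one index. The first two steps of $U''_k$ have different indices, so the intermediate point lies in $\Omega_J$ by (b). Thus (c) applies to $(U''_k)$. □

Given an anchor $u\in C$, a starting point $x_0\in C$ and sweeps $W_n$, write algorithm (1.4) as

$$y_n=W_nx_n,\qquad z_n=\alpha_nu+(1-\alpha_n)y_n,\qquad x_{n+1}=Sz_n. \tag{3.2}$$

**Theorem 3.2.** *Suppose that $F\ne\emptyset$ and that Assumption 2.3 holds. Suppose there is $m$ such that every sweep $W_n$ is a product of at most $m$ factors, each involving at most two indices. Then the sequence generated by (3.2) converges strongly to $P_Fu$. In particular, if $N\le2$, this holds for every sequence of sweeps.*

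*Proof.* After a translation we may assume $P_Fu=0$. Then $S0=0$, $0\in\Omega$, and $\langle u,z\rangle\le0$ for $z\in F$. The hypothesis on the sweeps is used only through the following consequence of Lemma 3.1(d):

$$\text{if a subsequence of }(W_n)\text{ carries }w\text{ to }w',\text{ then }\|w'\|>\|w\|\text{ or }w'=w\in\Omega. \tag{3.3}$$

**Step 1.** *Basic estimates.*

By induction, $x_k,y_k,z_k$ have norm at most $R=\max\{\|x_0\|,\|u\|\}$. In particular $z_k-y_k\to0$. Put

$$\ell_k=(\|x_k\|^2-\|y_k\|^2)+(\|z_k\|^2-\|x_{k+1}\|^2).$$

Both brackets are nonnegative, and $\ell_k\le\|x_k\|^2-\|x_{k+1}\|^2+\alpha_kR^2$. By Lemma 2.5,

$$\mathcal M_n(\ell_k)\to0. \tag{3.4}$$

Moreover, $\|x_{k+1}\|^2\le\|z_k\|^2\le(1-\alpha_k)\|x_k\|^2+2\alpha_k\langle u,z_k\rangle$. Iterating gives

$$\limsup_n\|x_n\|^2\le2\limsup_n\mathcal M_n(\langle u,z_k\rangle). \tag{3.5}$$

From now on, $n$ runs through a subsequence along which the last upper limit is attained.

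**Step 2.** *A limiting measure.*

Let $B$ be the closed ball of radius $R$ in the closed span of all $x_k$ and $y_k$, equipped with the weak topology. The space $X=B^3\times[0,2R^2]$ is compact and metrizable. Denote its points by $(w,w',w'',\ell)$. Along a further subsequence, the measures

$$\sum_{k=0}^n\pi_{n,k}\,\delta_{(x_k,y_k,x_{k+1},\ell_k)}$$

converge weakly* to a probability measure $\mathbb P$ on $X$.

Since $\pi_{n,k}\to0$ for fixed $k$, every point in the support of $\mathbb P$ is a cluster point of $(x_k,y_k,x_{k+1},\ell_k)$. By (3.4), $\ell=0$ almost everywhere. Lemma 2.5, applied to $t_k=\varphi(x_k)$ for continuous $\varphi:B\to\mathbb R$, shows that $w$ and $w''$ have the same distribution.

**Step 3.** *Almost everywhere, $w'=w\in\Omega$.*

Let $(w,w',w'',0)$ be a cluster point, and let $k,l$ run through a subsequence converging to it. The corresponding sweeps carry $w$ to $w'$, so (3.3) applies. Expanding $\|Sz_k-Sz_l\|^2\le\|z_k-z_l\|^2$ gives

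$$2\langle x_{k+1},x_{l+1}\rangle\ge2\langle z_k,z_l\rangle-\ell_k-\ell_l .$$

Letting $l\to\infty$ and then $k\to\infty$, we obtain $\|w''\|\ge\|w'\|$.

Thus $\|w\|\le\|w'\|\le\|w''\|$ almost everywhere. The norm is a bounded Borel function on $B$, and $\|w\|$ and $\|w''\|$ have the same integral. Hence $\|w'\|=\|w\|$ almost everywhere, and (3.3) proves the claim.

**Step 4.** *$x_n\to0$.*

The weak integral $\bar w=\int w\,d\mathbb P$ lies in the closed convex set $\Omega$. By Steps 2 and 3, for every $h\in\mathcal H$ both $\mathcal M_n(\langle z_k,h\rangle)$ and $\mathcal M_n(\langle x_{k+1},h\rangle)$ tend to $\langle\bar w,h\rangle$.

From $\|x_{k+1}-S\bar w\|\le\|z_k-\bar w\|$ we get

$$\|S\bar w\|^2-2\langle x_{k+1},S\bar w\rangle\le\ell_k+\|\bar w\|^2-2\langle z_k,\bar w\rangle .$$

Applying $\mathcal M_n$ and passing to the limit gives $\|S\bar w-\bar w\|^2\le0$. Therefore $\bar w\in F$, and the right side of (3.5) equals $2\langle u,\bar w\rangle\le0$. □

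*Remark 3.3.* Take $N=1$, $C_1=C$ and one step per sweep. Theorem 3.2 then gives [19, Theorem 3.2] without the hypothesis $\sum|\lambda_{n+1}-\lambda_n|<\infty$. In general, the order, the step sizes and the number of inner steps may be chosen while the algorithm runs, subject only to the bound $m$ and to $\lambda\in[a,b]$.

For some classes of data the bound $m$ is not needed.

**Theorem 3.4.** *Suppose that $F\neq\emptyset$ and that Assumption 2.3 holds. The sequence (3.2) converges strongly to $P_Fu$ for every sequence of sweeps in each of the following cases:*

(i) *$N=3$ and $A_1=A_2=A_3=0$;*

(ii) *every $\Omega_i$ is an affine set;*

(iii) *$\mathcal H$ is finite-dimensional.*

*Proof.* Translate as before. It suffices to prove (3.1) whenever $(U_k)$, with index set $J$, carries $w$ to $w'$.

(i) By Lemma 3.1(d) we may assume $|J|=3$. Projections are idempotent, so we may also assume that consecutive steps have different indices. Suppose the third index first appears at step $r$. The first $r-3$ steps involve at most two indices, and the remaining factor begins with three different indices. Apply Lemma 3.1(d) to the first factor, and parts (b) and (c) to the second.

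(ii) The $\Omega_i$ are now subspaces. We show $w'=w\in\Omega_J$ by induction on $|J|$, the empty case being trivial. Split $U_k$ at the step where the last new index appears. The induction hypothesis and Lemma 3.1(b) give $w\in\Omega_J$. The same splitting, read from the other end, gives $w'\in\Omega_J$. Now take $z=w-w'$ in Lemma 3.1(a).

(iii) Suppose $w\notin\Omega_J$. Split $U_k$ just before the first step whose index $i$ satisfies $w\notin\Omega_i$; along a subsequence, $i$ is constant. The first factor $U_k'$ fixes $w$, and $v_k\to w$, so $U'_kv_k\to w$. Lemma 3.1(b) then gives $w\in\Omega_i$, a contradiction. Hence $w\in\Omega_J$, and Lemma 3.1(c) applies. □

## 4. Sharpness of the convergence theorems

We label three operators by the *colours* $0,+,-$. By Lemma 3.1(a), the weak limits of an orbit can move only in restricted directions. The next lemma constructs a bounded path that obeys this restriction and yet passes close to an infinite orthonormal sequence.

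**Lemma 4.1.** *Let $E$ be a Hilbert space with orthonormal basis $\{e_m,g_m,p_m,q_m:m\ge1\}$. There are points $w_k\in E$ $(k\ge0)$ with $d_k:=w_{k+1}-w_k\ne0$, colours $c(k)$, and integers $k_1<k_2<\cdots$ with the following properties. Here $K_c$ is the union of the segments $[w_k,w_{k+1}]$ with $c(k)=c$.*

(a) *$\langle d_k,w\rangle\ge0$ for every $k$ and every $w\in K_{c(k)}$.*

(b) *$c(0)=0$ and $w_0=\xi e_1$ with $0<\xi<1$. The norms $\|w_k\|$ increase strictly to $1$, and $\|w_{k_i}-e_i\|\to0$.*

(c) *$\langle w,e_i\rangle\ge0$ for every $i$ and every point $w$ of the path.*

(d) *If $c(k)\ne0$, then $d_k\perp q_m$ for all $m$, and $\langle d_k,e_i\rangle\ge0$ whenever $k<k_i$.*

(e) *For each $i$ and each sufficiently large $m$ there is $L>1$ such that $\pm L\langle w,q_m\rangle\ge\langle w,e_i\rangle$ for all $w\in K_\pm$.*

*Proof.* **Step 1.** *A spiral.*

Define $h_1,h_2,\dots$ as follows. Start at $h_1=\xi e_1$. For $i=1,2,\dots$, pass from the ray of $e_i$ to the ray of $e_{i+1}$ by $2^i$ rotations through the angle $\theta_i=\pi/2^{i+1}$ in the plane of these two vectors. At each rotation, multiply the norm by $(\cos\theta_i)^{-2}$.

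Since $\sum2^i\theta_i^2<\infty$, we can choose $\xi\in(0,1)$ so that $\|h_m\|\uparrow1$. We have

$$\gamma_m:=\langle h_{m+1}-h_m,h_m\rangle\in(0,1),\qquad \langle h_{m+1}-h_m,h_l\rangle\ge0\quad(l>m). \tag{4.1}$$

Indeed, $\gamma_m=\|h_m\|^2(1/\cos\theta_i-1)$ for the relevant $i$. For $l>m$, the angle between $h_l$ and $h_{m+1}$ is at most the angle between $h_l$ and $h_m$, which is at most $\pi/2$. Together with $\|h_{m+1}\|>\|h_m\|$, this gives the second inequality.

**Step 2.** *The path.*

For positive integers $R_m$ put

$$M_m=\sqrt{\gamma_mR_m},\qquad \mu_m=2/M_m,\qquad \beta_m=8\mu_m(R_1+\dots+R_{m-1}).$$

Thus $\beta_1=0$. Choose the $R_m$ successively so large that

$$\beta_m\le2^{-m},\qquad \beta_m^2\le\gamma_{m+1}/2 .$$

With $\beta_0=0$ and $g_0=0$, define

$$\tau_m=h_{m+1}-h_m-\beta_{m-1}g_{m-1},\qquad G_m=2\sum_{l>m}\mu_lg_l,\qquad Z_m=\sum_{l>m}\mu_l(p_l+q_l).$$

The path starts at $w_0=h_1$ and runs through phases $m=1,2,\dots$. Phase $m$ consists of $R_m$ repetitions of a cycle of five displacements,

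$$G_m+Z_m,\qquad \frac{\tau_m+M_mp_m}{2R_m},\qquad 2(G_m-Z_m),\qquad \frac{\tau_m-M_mp_m}{2R_m},\qquad G_m+Z_m,$$

whose colours are $0,+,0,-,0$ in this order.

**Step 3.** *Coordinates during phase $m$.*

Adding up the displacements gives the following description.

- The component in the span of the $e_i$ moves along the segment from $h_m$ to $h_{m+1}$.
- For $l>m$, the $p_l$- and $q_l$-coordinates equal $\pm\mu_l$ on segments of colour $\pm$ and vanish at the end of each cycle. Their absolute values never exceed the $g_l$-coordinate. The latter increases by $8\mu_l$ per cycle and reaches $\beta_l$ at the end of phase $l-1$.
- The $g_m$-coordinate is $\beta_m$ and the $q_m$-coordinate is $0$. The $p_m$-coordinate lies between $0$ and $M_m/(2R_m)=\gamma_m/(2M_m)$, and vanishes at the end of each cycle.
- For $l<m$, the $p_l$- and $q_l$-coordinates vanish. The $g_{m-1}$-coordinate decreases from $\beta_{m-1}$ to $0$, and the $g_l$-coordinates with $l<m-1$ vanish.

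**Step 4.** *Verification.*

For $m\ge2$ we have $\gamma_m/(2M_m)\le\mu_m\le\beta_m$. So on the whole path, for every $l\ge2$,

$$|\langle w,p_l\rangle|+|\langle w,q_l\rangle|\le2\langle w,g_l\rangle .$$

Hence $\langle G_m\pm Z_m,w\rangle\ge0$, which proves (a) for colour $0$.

Next let $w$ lie on a segment of colour $\pm$ in phase $l$. By Step 3 and (4.1),

$$\langle\tau_m\pm M_mp_m,w\rangle\ \ge\ \begin{cases}-1-\beta_{m-1}^2+M_m\mu_m,& l<m,\\ \gamma_m-\beta_{m-1}^2-\gamma_m/2,& l=m,\\ 0,& l>m.\end{cases}$$

The first line uses that the $h_l$ have nonnegative coordinates and norm at most $1$. All three bounds are nonnegative, so (a) holds.

In particular, $\|w_{k+1}\|^2\ge\|w_k\|^2+\|d_k\|^2$. Let $m_i$ be the index for which $h_{m_i}$ lies on the ray of $e_i$, and let $w_{k_i}$ be the first point of phase $m_i$. Then

$$\|w_{k_i}-h_{m_i}\|\le\sum_{l\ge m_i-1}\beta_l\to0,$$

and (b) follows. Property (c) is clear, and (d) follows from (4.1) with $l=m_i$.

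For (e), let $m\ge m_{i+1}$ and $L=\max\{2,1/\mu_m\}$. Before phase $m$, the left side of the inequality is $L\mu_m\ge1$. From phase $m$ on, both sides vanish. □

We next show that three convex functions can imitate infinitely many projections. A *stage* in a Hilbert space consists of:

- three sets $H_0,H_+,H_-$, each either the whole space or a closed half-space with $0$ on its boundary;
- a finite polygonal chain in the closed unit ball, each segment of which has a colour $c$ and leads from a point $x$ to $P_{H_c}x$.

A sequence of stages $s=1,2,\dots$, with sets $H_{s,c}$, is *compatible* if every segment of colour $c$ lies in $H_{s,c}$ for all stages $s$ preceding its own. A stage need not begin where the previous one ended.

Given $\eta\in(0,1]$ and $\varepsilon_s>0$ with $\sum\varepsilon_s\le\eta$, put

$$f_c(x)=\frac12\sum_s\varepsilon_s\operatorname{dist}(x,H_{s,c})^2,\qquad\text{so that}\qquad \nabla f_c=\sum_s\varepsilon_s(I-P_{H_{s,c}}). \tag{4.2}$$

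Each $f_c$ is convex and is minimized at $0$. Its gradient is $(1/\eta)$-ism, because $\eta^{-1}\nabla f_c$ is a convex combination of firmly nonexpansive mappings, one of which may be zero. We consider two families of mappings:

$$T_c=I-\nabla f_c\quad(c=0,+,-)\qquad\text{or}\qquad T_c=(I+\nabla f_c)^{-1}\quad(c=0,+,-). \tag{4.3}$$

All these mappings are nonexpansive and positively homogeneous.

**Lemma 4.2.** *Let a compatible sequence of stages, $\eta\in(0,1]$ and numbers $\omega_s>0$ be given. The $\varepsilon_s$ can be chosen so that the following holds for either family (4.3). For each $s$, some product of the $T_c$, containing all colours used in stage $s$, maps the first point of that stage to within $\omega_s$ of its last point.*

*Proof.* Let $[x,x']$ be a segment of colour $c$ in stage $s$, with $x'=P_{H_{s,c}}x$. Put $x(t)=x'+t(x-x')$ for $0\le t\le1$, and $\eta_s=\sum_{s'>s}\varepsilon_{s'}$. By compatibility, the terms of $\nabla f_c$ from earlier stages vanish at $x(t)$. Hence

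$$\|\nabla f_c(x(t))-\varepsilon_st(x-x')\|\le\eta_s .$$

It follows that $\|T_cx(t)-x(\varrho t)\|\le\eta_s$, where $\varrho=1-\varepsilon_s$ for the first family and $\varrho=(1+\varepsilon_s)^{-1}$ for the second. For the second family, apply the displayed estimate at $x(\varrho t)$ and use nonexpansiveness of $T_c$. In both cases,

$$\|T_c^nx-x'\|\le(1+\varepsilon_s)^{-n}+n\eta_s .$$

Let stage $s$ have $N_s$ segments, and start with $\varepsilon_1=\eta/2$. Given $\varepsilon_s$, choose $n_s\geq1$ with $N_s(1+\varepsilon_s)^{-n_s}\le\omega_s/2$. Then choose $\varepsilon_{s+1}\le\varepsilon_s/2$ with $4N_sn_s\varepsilon_{s+1}\le\omega_s$. These choices ensure $\eta_s\le2\varepsilon_{s+1}$. Use $T_c^{n_s}$ for each segment of colour $c$ in stage $s$. By nonexpansiveness, the total error is at most $\omega_s$. □

Now let $\mathcal H=E\oplus E_0\oplus E_1\oplus\cdots$, where $E_j$ has orthonormal basis $\phi_*^j,\phi^j_0,\phi^j_1,\dots$. With $(w_k)$ from Lemma 4.1, set

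$$r_k=\sqrt{\|w_{k+1}\|^2-\|w_k\|^2},\qquad X^j_k=w_k+\sum_{l\ge k}r_l\phi^j_l,$$

$$\psi_j=\sum_{l\ge0}r_l\phi_l^j,\qquad v_j=X_0^j=\xi e_1+\psi_j .$$

Every $X_k^j$ is a unit vector. The $\psi_j$ are mutually orthogonal and have norm $\sqrt{1-\xi^2}$.

**Lemma 4.3.** *Let $\eta\in(0,1]$ and $\delta_j>0$, and let $v'_j=t_je_1+s_j\psi_{j+1}$ be unit vectors with $t_j,s_j>0$ $(j\ge0)$. There are functions (4.2) with the following property. For either family (4.3), there are finite products $U_j,V_j$ of the $T_c$ such that $V_jU_j$ contains all three colours and*

$$|\langle U_jv_j,e_1\rangle|\le\delta_j,\qquad \|V_jU_jv_j-v'_j\|\le\delta_j .$$

*Proof.* **Step 1.** *Turns.*

For orthonormal $\zeta_0,\zeta_1$ put

$$\zeta(\theta)=\cos\theta\,\zeta_0+\sin\theta\,\zeta_1,\qquad \dot\zeta(\theta)=-\sin\theta\,\zeta_0+\cos\theta\,\zeta_1 .$$

Let $x=x^\perp+\rho\zeta(\theta_0)$, where $x^\perp\perp\zeta_0,\zeta_1$, $\rho>0$ and $0\le\theta_0<\pi/2$. Divide $[\theta_0,\pi/2]$ into equal parts of length $\Delta$. Project $x$ successively onto the half-spaces

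$$\{y:\langle\dot\zeta(\theta_0+t\Delta),y\rangle\ge0\},\qquad t=1,2,\dots,$$

until the angle $\pi/2$ is reached. We call the resulting chain a *turn from $\zeta_0$ to $\zeta_1$*.

Since $\langle\dot\zeta(\theta),\zeta(\theta')\rangle=\sin(\theta'-\theta)$, its vertices are $x^\perp+\rho(\cos\Delta)^t\zeta(\theta_0+t\Delta)$. Each segment lies in all the earlier half-spaces of the turn. Along the turn, the $\zeta_0$-coordinate is nonnegative, and the $\zeta_1$-coordinate is nondecreasing and at most $\rho$. As $\Delta\to0$, the last vertex tends to the *target* $x^\perp+\rho\zeta_1$.

**Step 2.** *Zigzags.*

Let $[x,x']$ be one segment of a turn, with unit normal $\dot\zeta$. Thus $x=x'-\sigma_0\dot\zeta$ with $\sigma_0>0$, and $x'\perp\dot\zeta$. Let $q$ be a unit vector orthogonal to $x'$ and $\dot\zeta$, and let $L>1$. Starting from $x$, project alternately onto

$$H_+=\{y:\langle\dot\zeta+Lq,y\rangle\ge0\}\qquad\text{and}\qquad H_-=\{y:\langle\dot\zeta-Lq,y\rangle\ge0\}.$$

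Direct computation shows that the $t$-th point, for $t\geq1$, is

$$x'-\sigma_t\dot\zeta+(-1)^{t-1}\frac{\sigma_t}{L}q,\qquad \sigma_t=\sigma_0\frac{L^2}{L^2+1}\Big(\frac{L^2-1}{L^2+1}\Big)^{t-1}.$$

These points lie in $[x,x']+\mathbb Rq$ and converge to $x'$. A finite initial part of this chain with at least two segments is called a *zigzag*. It forms one stage, with colours $+$ and $-$.

**Step 3.** *The stages.*

We arrange the stages in rounds $j=0,1,\dots$. For integers $i_0<i_1<\cdots$ chosen below, round $j$ has three parts.

(I) For each $k=0,\dots,k_{i_j}-1$, start at $X^j_k$ and make a turn from $\phi_k^j$ to $d_k/\|d_k\|$. Each segment is one stage, of colour $c(k)$. This turn is defined because $r_k>0$ and $\langle d_k,w_k\rangle\ge0$. By the definition of $r_k$, its target is $X^j_{k+1}$. Its $E$-component stays in $[w_k,w_{k+1}]$.

(II) Start at $e_{i_j}$ and make a turn from $e_{i_j}$ to the unit vector $\chi_j=t_j\phi_*^{j+1}+s_j\psi_{j+1}$. Replace each segment by a zigzag with $q=q_m$, where $m$ and $L$ satisfy Lemma 4.1(e) for $i=i_j$. Use a different $m$ for every zigzag in the entire construction.

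(III) Start at $\chi_j$ and make a turn from $\phi_*^{j+1}$ to $e_1$. Each segment is one stage, of colour $0$. The target is $v_j'$.

In every stage, the sets of unused colours are the whole space.

Call a *gap* of round $j$ the distance from the last point of a stage to the first point of the next stage of that round, or to $v_j'$ for the final stage. By Lemma 4.1(b), $\|X^j_{k_i}-e_i\|\to0$ as $i\to\infty$. So we can choose first $i_j$ large, then the finitely many turns fine, and then the zigzags long, so that the gaps of round $j$ add up to at most $\delta_j/2$.

**Step 4.** *Compatibility.*

Within a single turn of type (I) or (III), compatibility follows from Step 1. The same holds within a turn of type (II), because different zigzags use different vectors $q_m$. It remains to test each half-space against segments of its colour in later turns.

*A half-space of type (I)* has normal $\cos\theta\,d_k/\|d_k\|-\sin\theta\,\phi^j_k$. The $\phi_k^j$-coordinate vanishes in all later turns, so we need only $\langle d_k,y\rangle\ge0$ at the points $y$ in question.

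- In a turn of type (I), this is Lemma 4.1(a).
- In a turn of type (III), the colour is $0$ and the $E$-component is a nonnegative multiple of $w_0\in K_0$. Lemma 4.1(a) applies again.
- In a turn of type (II) in round $j'\ge j$, the colour is $\pm$ and the $E$-component is a nonnegative multiple of $e_{i_{j'}}$ plus a multiple of some $q_m$. Since $k<k_{i_{j'}}$, Lemma 4.1(d) applies.

*A half-space of type (II)* has normal $\cos\theta\,\chi_j-\sin\theta\,e_{i_j}\pm Lq_m$. This normal is orthogonal to all points of type (II) in later rounds. A later point $y$ of type (I) and colour $\pm$ has its $E$-component in $K_\pm$, and all its $\phi$-coordinates are nonnegative. Hence $\langle\chi_j,y\rangle\ge0$, and Lemma 4.1(c),(e) shows that $y$ lies in the half-space. Turns of type (III) have a different colour.

*A half-space of type (III)* has normal $\cos\theta\,e_1-\sin\theta\,\phi_*^{j+1}$. In later turns the $\phi_*^{j+1}$-coordinate vanishes and the $e_1$-coordinate is nonnegative.

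**Step 5.** *Conclusion.*

Apply Lemma 4.2 with tolerances whose sum over round $j$ is at most $\delta_j/2$. Let $U_j$ be the resulting product for parts (I) and (II), and $V_j$ the product for part (III). By nonexpansiveness, $\|U_jv_j-\chi_j\|\le\delta_j$ and $\|V_jU_jv_j-v_j'\|\le\delta_j$. Since $\chi_j\perp e_1$, the lemma follows. □

**Theorem 4.4.** *Let $0<a\le b<2\nu$, and let $(\alpha_n)$ satisfy Assumption 2.3. Let $C$ be a separable infinite-dimensional Hilbert space and $S=I$. In each of the following settings there are data with $F\ne\emptyset$, an anchor $u$ and sweeps $W_n$ such that, for every $x_0$, the sequence (3.2) has no norm convergent subsequence and no subsequence converging weakly to $P_Fu$:*

(i) *$N=3$, all $C_i=C$, the $A_i$ are $\nu$-ism gradients of convex functions, and all step sizes equal $a$;*

(ii) *$N=4$, all $A_i=0$, and the $C_i$ are closed convex cones.*

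*Proof.* We work in the space of Lemma 4.3. Put $u=2e_1/\xi$. Choose $n_0\ge1$ with $\alpha_n\le\xi^2/4$ for $n\ge n_0$, and write $\hat\alpha_j=\alpha_{n_0+j}$. Then

$$\|v_{j+1}-\hat\alpha_ju\|^2=1-4\hat\alpha_j+4\hat\alpha_j^2/\xi^2<(1-\hat\alpha_j)^2 .$$

Starting from $\rho_0=1$, the intermediate value theorem therefore provides numbers $\rho_{j+1}>1$ for which

$$v_j':=\frac{\rho_{j+1}v_{j+1}-\hat\alpha_ju}{(1-\hat\alpha_j)\rho_j}$$

is a unit vector. It is a combination of $e_1$ and $\psi_{j+1}$ with positive coefficients. Also $\rho_{j+1}\le\hat\alpha_j\|u\|+(1-\hat\alpha_j)\rho_j$, so $1\le\rho_j\le2/\xi$ for all $j$.

Apply Lemma 4.3 with $\delta_j=2^{-j}$ and $\eta=\min\{1,a/\nu\}$. Set $W_{n_0+j}=V_jU_j$, and $W_n=T_0T_+T_-$ for $n<n_0$. For either family (4.3), homogeneity and nonexpansiveness give

$$\|x_{n_0+j+1}-\rho_{j+1}v_{j+1}\|\le(1-\hat\alpha_j)\|x_{n_0+j}-\rho_jv_j\|+2\delta_j/\xi .$$

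By Lemma 2.4, $x_{n_0+j}-\rho_jv_j\to0$. Hence $(x_n)$ has no norm convergent subsequence, and its weak cluster points have the form $te_1$ with $\xi\le t\le2$.

The common fixed point set $F=\bigcap_{s,c}H_{s,c}$ is a closed convex cone, so $\langle u-P_Fu,P_Fu\rangle=0$. On the other hand, $\langle u-te_1,te_1\rangle=t(2/\xi-t)>0$. Thus $P_Fu$ is not a weak cluster point.

For (i), take $A_c=\nabla f_c/a$. This operator is $\nu$-ism, and its step of size $a$ is $I-\nabla f_c$.

For (ii), consider the following four closed convex cones in $\mathcal H\oplus\ell^2$:

$$D=\mathcal H\oplus\{0\},\qquad D_c=\{(y,t):t_s\ge\sqrt{\varepsilon_s}\operatorname{dist}(y,H_{s,c})\text{ for all }s\}.$$

The first component of $P_{D_c}(x,0)$ minimizes $\|y-x\|^2+2f_c(y)$ over $y$. Consequently,

$$P_DP_{D_c}(x,0)=\big((I+\nabla f_c)^{-1}x,\,0\big). \tag{4.4}$$

Replace each $T_c$ by $P_DP_{D_c}$ and use the anchor $(u,0)$. The four cones intersect in $F\oplus\{0\}$, and $x_n\in D$ for $n\ge1$. The argument above, for the second family in (4.3), therefore applies. □

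Combining this example with Theorem 3.2 gives an exact criterion.

**Theorem 4.5.** *Fix $N\ge1$, numbers $0<a\le b<2\nu$, weights satisfying Assumption 2.3, and a nonempty family $\Sigma$ of schedules. The following are equivalent.*

(i) *In every Hilbert space, for all data with $F\ne\emptyset$, all $u,x_0\in C$ and all sweeps $W_n$ following schedules in $\Sigma$, the sequence (3.2) converges strongly to $P_Fu$.*

(ii) *The same holds with weak convergence.*

(iii) *$\sup_{\sigma\in\Sigma}\kappa(\sigma)<\infty$.*

*Proof.* Theorem 3.2 shows that (iii) implies (i), and (i) clearly implies (ii).

Suppose that (iii) fails. Cut each $\sigma\in\Sigma$, from the left, into shortest pieces containing three different indices, leaving a remainder with at most two. If there are $g$ complete pieces, then $\kappa(\sigma)\le2g+1$. So $g$ is unbounded on $\Sigma$.

There are only finitely many triples of indices. Hence one triple is the index set of arbitrarily many pieces of suitable schedules. Every finite word in this triple is then a subsequence of some $\sigma\in\Sigma$.

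Assign the operators of Theorem 4.4(i) to this triple. For the other indices take $A_i=0$ and $C_i=C$, so that their steps are the identity. After inserting identity steps, the sweeps of Theorem 4.4(i) follow schedules in $\Sigma$. Thus (ii) fails. □

*Remark 4.6.* Theorem 4.5 concerns all sweeps that follow the given schedules. It does not characterize the individual sequences $(W_n)$ for which convergence holds.

## 5. Applications

In Sections 5.1–5.3, the weights satisfy Assumption 2.3, and the parameter $\lambda\in[a,b]$ may change from one factor to the next.

### 5.1. Strict pseudocontractions

A mapping $T:C\to C$ is a $\varrho$-strict pseudocontraction, where $0\le\varrho<1$, if

$$\|Tx-Ty\|^2\le\|x-y\|^2+\varrho\|(I-T)x-(I-T)y\|^2,\qquad x,y\in C.$$

**Corollary 5.1.** *Let $T_1,T_2$ be $\varrho$-strict pseudocontractions and $S$ a nonexpansive self-mapping of $C$, and suppose the three have a common fixed point. Let $0<a\le b<1-\varrho$. If each $W_n$ is a finite product of mappings $(1-\lambda)I+\lambda T_i$ containing both indices, then (3.2) converges strongly to the common fixed point nearest $u$.*

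*Proof.* The operator $A_i=I-T_i$ is $\frac{1-\varrho}2$-ism [8], and $\Omega(A_i;C)=Fix(T_i)$. Apply Theorem 3.2 with $N=2$. □

### 5.2. Constrained minimization and split feasibility

**Corollary 5.2.** *Let $f_1,f_2:\mathcal H\to\mathbb R$ be convex with $(1/\nu)$-Lipschitz gradients, and let $0<a\le b<2\nu$. Suppose that $F=\arg\min_{C_1}f_1\cap\arg\min_{C_2}f_2$ is nonempty. If each $W_n$ is a finite product of mappings $P_{C_i}(I-\lambda\nabla f_i)$ containing both indices, then $x_{n+1}=\alpha_nu+(1-\alpha_n)W_nx_n$ converges strongly to $P_Fu$.*

*Proof.* The gradients are $\nu$-ism [5], so Theorem 3.2 applies with $C=\mathcal H$ and $S=I$. □

*Remark 5.3.* By Theorem 4.4(i), the corollary is false for three functions. It does cover a consistent split feasibility problem $x\in K$, $Bx\in Q$, where $K,Q$ are closed and convex and $B\ne0$ is bounded and linear. Take $f_1=0$, $C_1=K$, $f_2(x)=\frac12\operatorname{dist}(Bx,Q)^2$, $C_2=\mathcal H$ and $\nu=\|B\|^{-2}$ (see [9]). The projections onto $K$ and the gradient steps may then be interleaved in any way, provided both occur in every sweep.

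### 5.3. Linear inverse problems

**Corollary 5.4.** *Let $B_ix=\hat y_i$, $1\le i\le N$, be a consistent system with bounded linear operators $B_i$. Let $0<a\le b$ and $b\max_i\|B_i\|^2<2$. If each $W_n$ is a finite product of mappings $x\mapsto x-\lambda B_i^*(B_ix-\hat y_i)$ containing every index, then $x_{n+1}=\alpha_nu+(1-\alpha_n)W_nx_n$ converges strongly to the solution nearest $u$.*

*Proof.* The operators $x\mapsto B_i^*(B_ix-\hat y_i)$ are $\nu$-ism for some $\nu>b/2$. Their zero sets are the affine sets $\{x:B_ix=\hat y_i\}$. Apply Theorem 3.4(ii). □

### 5.4. Unrestricted products without an anchor

**Corollary 5.5.** *In a separable infinite-dimensional Hilbert space there are four closed convex cones $C_1,\dots,C_4$, one of them a subspace, a point $x_0$, and a sequence $(i(n))$ taking each of the values $1,\dots,4$ infinitely often, such that*

$$x_{n+1}=P_{C_{i(n)}}x_n$$

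*does not converge weakly.*

*Weak convergence also fails for suitable unrestricted products of the unit gradient steps, and of the proximal mappings, of three convex functions with $1$-Lipschitz gradients and a common minimizer.*

*Proof.* Apply Lemma 4.3 with $\eta=1$, $v_j'=v_{j+1}$ and $\sum_j\delta_j<\xi/3$. Start at $v_0$ and apply the factors of $U_0,V_0,U_1,V_1,\dots$ in turn.

By nonexpansiveness, the point reached after $V_j$ is within $\delta_0+\dots+\delta_j$ of $v_{j+1}$. Its $e_1$-coordinate therefore exceeds $2\xi/3$. The point reached after $U_j$ has $e_1$-coordinate less than $\xi/3$. So the orbit does not converge weakly, for either family (4.3). This proves the assertions about three functions, and (4.4) gives the assertion about four cones. □

*Remark 5.6.* By the theorem of Dye and Reich [11], four is the least possible number of sets in Corollary 5.5.
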